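\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\codim}{codim}
\allowdisplaybreaks

\begin{document}

\title{On the Codimension of Conditional Markovicity in Directed Information Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite-memory estimators of directed information assume that the recipient process remains Markov when the source is hidden. Schamberg and Coleman showed that, for first-order processes, the parameters for which this holds without being implied by d-separation form a Lebesgue null set. We determine the order of magnitude of the codimension of this set. For irreducible aperiodic processes of order $d$ on fixed alphabets, described by $N$ parameters, the codimension is of order $N/d$. Conditional Markovicity therefore requires exponentially many independent constraints, although it can be enforced by constraining a vanishing fraction of the parameters. For a pair of first-order processes with recipient and source alphabets of sizes $a$ and $b$, the codimension is of order $ab\min(a,b)$, with absolute constants. The lower bounds apply to all conditionally Markov processes, and hence to all processes for which a truncated directed information rate is exact.
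\end{abstract}

\section{Introduction}
Directed information (DI) \cite{marko,massey} measures the influence of a process $Y$ on a process $X$, possibly in the presence of side information $Z$. Common estimators \cite{jiao,ks} assume that (i) the processes are jointly Markov and (ii) $X$ is still Markov, given $Z$, after $Y$ is discarded. When (ii) fails, truncating the past overestimates the DI rate \cite{ks}; see \cite{tsur} for a recent survey. Schamberg and Coleman \cite{sc} studied (ii) through d-separation. Their Theorem~2 says that, among first-order irreducible aperiodic processes, those that satisfy (ii) at some finite order without the corresponding d-separation have Lebesgue measure zero. Their argument places this exceptional set in a countable union of hypersurfaces, so it bounds the codimension from below by one.

Two other lines of work bear on this question. Faithfulness is known to be typical for discrete Bayesian networks \cite{meek}, for broad nonparametric classes \cite{boeken}, and for vector autoregressions \cite{gp}. In the theory of lumpability, which asks when a function of a Markov chain is Markov \cite{br,rp}, Gurvits and Ledoux \cite{gl} gave a linear-algebraic criterion and showed that it holds only on a nowhere dense set. B\'eal et al.\ \cite{beal} found the sharp bound on the order of a hidden Markov process that is Markov, and Wolfer and Watanabe \cite{ww} described the geometry of strongly lumpable chains, which are defined by linear equations. To our knowledge, the codimension of the set on which Markovicity of \emph{some} finite order holds has not been estimated before.

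We here determine that codimension up to constant factors in two regimes. Let $a,b,c$ be the alphabet sizes of $X,Y,Z$, let $d$ be the joint Markov order, and let $N$ be the number of parameters. For fixed alphabets the codimension is of order $N/d$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}). For $d=1$, the setting of \cite[Thm.~2]{sc}, it is of order $abc\min(a,b)$ when $Z$ is absent or has positive transition probabilities (Theorem~\ref{thm:first}). The lower bounds come from leading forms of equations attached to periodic observation sequences, a device familiar from inverse eigenvalue problems \cite{friedland}. The upper bound $N/d$ comes from an explicit family of processes. It is motivated by the fact that all cycles of a de Bruijn graph can be cut by removing about a $1/d$ fraction of the vertices \cite{mykkeltveit}, and it adapts the random minimizers of \cite{schleimer,roberts}. We close with a consequence for estimation bias.

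\section{Preliminaries}
\subsection{Notation}
The processes $X,Y,Z$ are indexed by the integers and have alphabets $\mc X,\mc Y,\mc Z$ of sizes $a\ge2$, $b\ge2$, $c\ge1$, each labeled $0,1,\dots$. The case $c=1$ means that $Z$ is absent. We call $W_i=(X_i,Z_i)$ the \emph{observed} letter and $Y_i$ the \emph{hidden} letter. We write $W_j^i=(W_j,\dots,W_i)$, and $W^i$ for the whole past up to time $i$. Put $\mc W=\mc X\times\mc Z$, $\Sigma=\mc X\times\mc Y\times\mc Z$, and
\[
m=ac,\qquad q=abc,\qquad n=b^d .
\]
A \emph{state} is a word $s\in\Sigma^d$, oldest letter first. We also write $s=(\omega,\eta)$, where $\omega\in\mc W^d$ is the \emph{context} and $\eta\in\mc Y^d$, and say that $s$ lies over $\omega$.

As in \cite{sc}, the next letter after state $s$ has a product law $\alpha_s(x)\beta_s(y)\gamma_s(z)$. We call $(\alpha_s,\beta_s,\gamma_s)$ the \emph{row} of $s$. Omitting one entry of each probability vector, the rows form a point $\theta\in\R^N$ with
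\[
N=(a+b+c-3)\,q^d .
\]
Let $\Theta$ be the set of $\theta$ for which the chain on $\Sigma^d$ is irreducible and aperiodic. The chain is always taken in its stationary law $\pi$, which is positive.

A \emph{necklace} is an orbit of words of length $d$ under cyclic rotation. It is \emph{primitive} if it has $d$ elements. Over $k$ letters, $C_d(k)$ denotes the number of necklaces and $L_d(k)$ the number of primitive ones. For $k\ge2$, both are $(1+o(1))k^d/d$ as $d\to\infty$.

\subsection{Conditional Markovicity}
We say that $X$ is \emph{conditionally $l$-Markov given $Z$} if
\begin{equation}\label{eq:cm}
I(X_i;W^{i-l-1}\mid W_{i-l}^{i-1},V_i)=0 .
\end{equation}
Here $V_i$ is either a constant, as in \cite[Thm.~2]{sc}, or $Z_i$, as in the definition of the causally conditional DI. The results of Section~\ref{sec:main} hold under either convention. Let $\mc F$ be the set of $\theta\in\Theta$ satisfying \eqref{eq:cm} for some $l\ge1$. Let $\mc F^+$ be the part of $\mc F$ where all entries of all rows are positive.

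\subsection{Bayesian Networks}
Since $\pi>0$, the network constructed in \cite{sc} has an edge from a past variable to $X_i$, $Y_i$ or $Z_i$ exactly when $\alpha$, $\beta$ or $\gamma$, respectively, depends on that variable. The \emph{exceptional set} $\mc E\subseteq\mc F$ consists of the $\theta$ for which \eqref{eq:cm} holds for some $l$ while the corresponding d-separation fails. For $d=1$, this is the null set of \cite[Thm.~2]{sc}.

We need only one fact about d-separation. If $\alpha$ and $\beta$ both depend on the newest hidden letter, then for every $l$ the network contains the path
\begin{equation}\label{eq:path}
X_i\leftarrow Y_{i-1}\leftarrow\cdots\leftarrow Y_{i-l-2}\to X_{i-l-1}.
\end{equation}
This path has no collider and avoids the conditioning set. Every such $\theta\in\mc F$ therefore belongs to $\mc E$.

\subsection{Dimension}
For fixed $l$, condition \eqref{eq:cm} is a system of polynomial equations in $(\theta,\pi)$ with rational coefficients. Hence $\mc F$ and $\mc E$ are countable unions of semialgebraic sets defined over $\Q$. Their dimension is the largest dimension of a piece, and their codimension is $N$ minus the dimension.

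For a tuple $t$ of $|t|$ complex numbers and a set $K$ of complex numbers, let $\tau(t\mid K)$ be the transcendence degree of $\Q(K,t)$ over $\Q(K)$. Define the \emph{deficiency}
\[
\delta(t\mid K)=|t|-\tau(t\mid K).
\]
A probability vector is again counted with one entry omitted, and it does not matter which. The dimension of a semialgebraic set is the largest number of coordinates on which its projection has an interior point \cite{bcr}. For a set defined over $\Q$, this is the largest transcendence degree of one of its points. Thus
\begin{equation}\label{eq:codim}
\codim\mc F=\min_{\theta\in\mc F}\delta(\theta),
\end{equation}
and likewise for the subsets of $\mc F$ considered below.

The deficiency is nonnegative, nondecreasing in $K$, and invariant under birational changes of coordinates over $\Q$. Additivity of transcendence degree gives
\begin{align}
\delta(t,t'\mid K)&=\delta(t\mid K)+\delta(t'\mid K,t),\label{eq:chain}\\
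\delta(t\mid K)&\ge\delta(t\mid K,u)-\tau(u\mid K).\label{eq:cost}
\end{align}
In particular, the deficiencies of disjoint groups of coordinates sum to at most $\delta(\theta)$. If $t$ lies in a complex algebraic set of codimension $k$ defined over $\Q(K)$, then $\delta(t\mid K)\ge k$. For instance, a row with a zero entry has deficiency at least one.

Give the variables positive integer weights. The \emph{leading form} of a polynomial is the sum of its terms of highest weight. The following lemma is standard.

\begin{lemma}\label{lem:lead}
Let $t$ be a common zero of a family of polynomials over $\Q(K)$. If the common complex zero set of their leading forms has codimension at least $k$, then $\delta(t\mid K)\ge k$.
\end{lemma}
\begin{proof}
Let $I$ be the ideal generated by the family. The quotient rings by $I$ and by the ideal of leading forms of all elements of $I$ have the same Hilbert function for the weight filtration, and so the same dimension; see \cite[Ch.~15]{eisenbud}. The second ideal contains the given leading forms. Hence the zero set of $I$ has codimension at least $k$.
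\end{proof}

\section{Codimension of the Set of Processes with Conditional Markovicity}\label{sec:main}
\subsection{Matrix Representation of Markov Processes}
Write $\omega\to\omega'$ if $\omega'$ arises from $\omega$ by dropping the oldest letter and appending a letter. Let $M_{\omega\omega'}$ be the corresponding $n\times n$ block of the transition matrix. For a path $P$ of contexts, let $M_P$ be the product of the blocks along $P$. Let $\pi_\omega$ be the row vector $(\pi(\omega,\eta))_\eta$. Let $U_\omega\subseteq\R^n$ be the span of the vectors $\pi_{\omega'}M_P$, where $P$ runs over all paths, including the empty one, from any $\omega'$ to $\omega$.

Given $\omega$, $x$ and $z$, define column vectors $h$ and $f$ indexed by the states $s$ over $\omega$. Put $h_s=1$ if $V_i$ is constant and $h_s=\gamma_s(z)$ if $V_i=Z_i$, and put $f_s=\alpha_s(x)h_s$.

Suppose that \eqref{eq:cm} holds and that $T=M_P$ for a nonempty closed path $P$ at $\omega$. Then there is a real number $\kappa$ such that
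\begin{equation}\label{eq:cycle}
uT^k(f-\kappa h)=0\qquad(u\in U_\omega,\ k\ge l).
\end{equation}
Indeed, for a spanning vector $u$, the number $uT^kh$ is the probability of an observed word followed by a given value of $V_i$. The number $uT^kf$ is the probability of the same event together with $X_i=x$. For $k\ge l$, the last $l$ letters of the word depend on neither $u$ nor $k$. By \eqref{eq:cm}, the conditional probability of $X_i=x$ has the same value $\kappa$ whenever it is defined, and otherwise both numbers vanish. Linearity gives \eqref{eq:cycle}.

\subsection{Lower Bounds for Arbitrary Order}
Distinct necklaces of contexts involve disjoint sets of rows, so we first count the constraints on one necklace. For a necklace $C\subseteq\mc W^d$, let $\theta_C$ be the rows of the states over $C$. We call a primitive necklace of $\Sigma^d$ an \emph{orbit}, and let $g(C)$ be the number of orbits over $C$. Always $g(C)\ge1$, and $g(C)=n$ if $C$ is primitive.

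\begin{lemma}\label{lem:necklace}
Let $\theta\in\mc F$ and $\omega\in C$. If $u\in U_\omega$ is nonnegative and has $j$ zero entries, then
\[
\delta(\theta_C\mid u)\ge g(C)-j-1 .
\]
\end{lemma}
\begin{proof}
Discard the orbits over $C$ that contain a state at which $u$ vanishes. There are at most $j$ of them. Next discard the orbits in which some row has a zero entry. Each of these contributes at least one to the deficiency. Let $\mc O$ be the set of remaining orbits and put $g=|\mc O|$. By \eqref{eq:chain}, it suffices to show that their rows have deficiency at least $g-1$, given $u$ and the other rows of $\theta_C$.

For a state $s$ in one of these orbits, let $(x_s,y_s,z_s)$ be its oldest letter. Appending this letter rotates $s$. Replace the $b$ coordinates $(\alpha_s(x_s),\beta_s)$ by
\[
t_s(y)=\alpha_s(x_s)\beta_s(y),\qquad y\in\mc Y .
\]
This change is birational, with $\alpha_s(x_s)=\sum_yt_s(y)>0$. Treat the $dg$ coordinates $\xi_s=t_s(y_s)$ as variables of weight one. Let $K$ consist of $u$ and all other coordinates of $\theta_C$.

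Let $T$ be the matrix of the closed path that rotates $\omega$ exactly $d$ times. In a block along this path, the nonzero entries in the row of such a state $s$ are $\gamma_s(z_s)t_s(y)$. The variable $\xi_s$ occurs only in the entry leading from $s$ to its rotation. So the entries of $T$ have degree at most $d$, and the part of degree $d$ is diagonal. Its entry is
\[
\lambda_O=\prod_{s\in O}\gamma_s(z_s)\,\xi_s
\]
at a state of $O\in\mc O$, and zero at all other states.

Define $f$ and $h$ using the oldest letter $(x,z)$ of $\omega$. Then $h$ does not involve $\xi$. At the states of $O\in\mc O$ over $\omega$ we have $u_sh_s>0$ and $f_s=h_s\xi_s+\text{const}$, and the other entries of $f$ are constant. By \eqref{eq:cycle}, the polynomials
\[
(uT^kf)(uT^{k'}h)-(uT^{k'}f)(uT^kh),\qquad k,k'\ge l,
\]
vanish at the true value of $\xi$. They have degree at most $(k+k')d+1$, and their parts of that degree are $A_kS_{k'}-A_{k'}S_k$, where
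\[
A_k=\sum_{O\in\mc O}\lambda_O^k\sum_su_sh_s\xi_s,\quad
S_k=\sum_{O\in\mc O}\lambda_O^k\sum_su_sh_s .
\]
The inner sums run over the states of $O$ over $\omega$. By Lemma~\ref{lem:lead}, it remains to show that the complex solutions of $A_kS_{k'}=A_{k'}S_k$ for all $k,k'\ge l$ have dimension at most $(d-1)g+1$.

Fix the set of orbits with $\lambda_O=0$, and the partition of the others into classes with equal $\lambda_O$. There are finitely many such choices. An orbit with $\lambda_O=0$ contributes $d-1$ dimensions, so we may assume that there is at least one class.

The sequence $(S_k)_{k\ge l}$ is a combination, with positive coefficients, of geometric sequences with distinct nonzero ratios. Such sequences are linearly independent, so some $S_k$ is nonzero. Hence $A_k=\kappa'S_k$ for all $k\ge l$ and some complex $\kappa'$. Using linear independence again, every class $\mc C$ satisfies
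\begin{equation}\label{eq:class}
\frac{\sum u_sh_s\xi_s}{\sum u_sh_s}=\kappa',
\end{equation}
where the sums run over the states over $\omega$ in the orbits of $\mc C$.

The condition that the $\lambda_O$, $O\in\mc C$, be equal and nonzero defines a variety isomorphic to $(\mathbb C^*)^{(d-1)|\mc C|+1}$. This variety is irreducible, is invariant under scalar multiplication, and contains a positive real point. The linear form in \eqref{eq:class} is positive at that point, so it is not constant on the variety. Each of its level sets thus has dimension at most $(d-1)|\mc C|$. For each $\kappa'$ the solutions have dimension at most $(d-1)g$, and varying $\kappa'$ adds at most one.
\end{proof}

The vector $u$ generally depends on all of $\theta$, so these bounds cannot simply be summed. For positive parameters we choose $u$ to depend only on necklaces that have already been counted. In general we let two necklaces share one vector.

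\begin{theorem}\label{thm:lower}
For every $d\ge1$ and all alphabets,
\begin{equation}\label{eq:lower}
\codim\mc E\ge\codim\mc F\ge\frac{q^d}{48\,d}.
\end{equation}
Moreover, $\codim\mc F^+\ge\Delta_d$, where
\[
\Delta_d=L_d(q)-L_d(b)-C_d(m)+1\ge b^d-1 .
\]
\end{theorem}
\begin{proof}
First let $\theta\in\mc F^+$. Denote one letter of $\mc W$ by $0$, and order the necklaces of $\mc W^d$ by their number of nonzero letters, starting with $C_0=\{0^d\}$. The block $M$ of the loop at $0^d$ has a positive $d$th power. Its normalized left Perron vector $\nu$ is positive and is algebraic over $\Q(\theta_{C_0})$. It lies in $U_{0^d}$, being the limit of the normalized vectors $\pi_{0^d}M^k$.

For $C\ne C_0$, choose $\omega\in C$ ending in a nonzero letter. Let $P$ be the path from $0^d$ that appends the letters of $\omega$. Every context before the end of $P$ has fewer nonzero letters than $\omega$. So the positive vector $u=\nu M_P\in U_\omega$ is algebraic over the rows of the earlier necklaces. Lemma~\ref{lem:necklace}, \eqref{eq:chain} and \eqref{eq:cost} give
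\[
\delta(\theta)\ge\sum_{C\ne C_0}(g(C)-1)=\Delta_d .
\]
The necklace of $0^{d-1}1$ alone contributes $n-1$.

Now let $\theta\in\mc F$ be arbitrary. Take distinct necklaces $C,C'$ with $C$ primitive, and an edge $\omega\to\omega'$ from $C$ to $C'$. Let $u$ be $\pi_\omega$ normalized to sum to one, so that $u>0$ and $\tau(u)\le n-1$. Suppose that $j$ of the rows over $\omega$ have a zero entry. If the row of $(\omega,\eta)$ has none, then $u'=uM_{\omega\omega'}$ is positive at the rotation of $\eta$. Thus $u'$ has at most $j$ zeros. Applying Lemma~\ref{lem:necklace} to $u$ and to $u'$ yields
\[
\delta(\theta_C,\theta_{C'}\mid u)\ge(n-1)+(g(C')-j-1).
\]
By \eqref{eq:cost}, $\delta(\theta_C,\theta_{C'})\ge g(C')-j-1$. The zero entries also give $\delta(\theta_C,\theta_{C'})\ge j$. Averaging the two bounds,
\begin{equation}\label{eq:pair}
\delta(\theta_C,\theta_{C'})\ge(g(C')-1)/2 .
\end{equation}

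It remains to find many disjoint pairs. Consider the $(m-1)m^d$ edges in which the appended letter differs from the dropped letter. Each changes the letter counts, so it joins distinct necklaces. Each context is the tail of $m-1$ such edges and the head of $m-1$.

The number of contexts in nonprimitive necklaces is $0$ for $d=1$, is $m$ for $d=2,3,5$, is $m^2$ for $d=4$, and is at most $2m^{d/2}$ in general. Unless $m=d=2$, it is therefore at most $m^d/3$, and at least $(m-1)m^d/3$ of our edges join primitive necklaces. A pair of necklaces meets at most $4d(m-1)$ of them. Greedy selection gives at least $m^d/(12d)$ disjoint pairs, and \eqref{eq:pair} gives
\[
\delta(\theta)\ge\frac{m^d}{12d}\cdot\frac{n-1}{2}\ge\frac{q^d}{48d}.
\]

If $m=d=2$, the required bound is $b^2/24$. For $b\ge3$ it follows from \eqref{eq:pair} for the edge $01\to11$, where $g(C')=\binom b2$. For $b=2$ it suffices that $\delta(\theta)\ge1$, which holds because $\theta$ either has a zero entry or lies in $\mc F^+$. The theorem follows from \eqref{eq:codim}.
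\end{proof}

For fixed alphabets, $\Delta_d=(1-o(1))q^d/d$. For $d=1$ we get $\Delta_1=(m-1)(b-1)$. This is within $b-1$ of $\codim\mc F^+$ when $X$ or $Y$ is binary, because making the kernel of the binary process independent of $Y$ takes $m(b-1)$ equations and implies \eqref{eq:cm}.

\subsection{Sharpness for Large Order}
The factor $1/d$ in \eqref{eq:lower} cannot be removed. We construct processes that are forced to forget their hidden state within a bounded time, although most of their rows are arbitrary. The difficulty is to do so while keeping every state reachable.

Fix a letter $e\in\Sigma$ with $X$-component $1$, and call all other letters \emph{plain}. Put
\[
r=\lceil2\log_2d\rceil,\qquad p=(1-1/q)^r .
\]
Since $q\ge4$, we have $p\ge(3/4)^r\ge\frac34d^{-0.84}$. A position in a word is a \emph{candidate} if the $r$ letters starting there are plain. The \emph{density} of a set of words of a given length is its probability under the uniform law. In this subsection, ``large $d$'' means larger than an absolute constant.

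\begin{lemma}\label{lem:marker}
For large $d$ there is a set $R\subseteq\Sigma^{d-r}$ of density at most $9/(pd)$ with the following property. If $i$ is a candidate in a word of length at least $i+dq^d+d$, then there is a candidate in $[i,i+dq^d]$ whose $r$ plain letters are followed by a word of $R$.
\end{lemma}
\begin{proof}
Let $k=\lfloor d/4\rfloor$ and fix a total order on $\Sigma^k$. The \emph{key} of a candidate is the word of length $k$ following its $r$ plain letters. Put $w\in\Sigma^{d-r}$ in $R$ if the word formed by its first $k$ letters is no larger than the key of any candidate of $w$ at positions $1,\dots,k$. If a candidate is not followed by a word of $R$, then a candidate at most $d$ positions later has a strictly smaller key. This can happen fewer than $q^k$ times in succession, which proves the stated property.

Choose $w$ and the order uniformly and independently. Let $J$ be the number of candidates at positions $1,\dots,k$. Within each residue class modulo $r$, the count is binomial with mean at least $p\lfloor k/r\rfloor\ge d^{0.1}$. By the Chernoff bound, $J\ge pk/2$ except with probability at most $r\exp(-d^{0.1}/8)$.

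Two subwords of length $k$ at distinct positions agree with probability $q^{-k}$, whether or not they overlap. When all such subwords are distinct, the conditional probability of $w\in R$ given $w$ is $1/(J+1)$. Some order therefore gives density at most
\[
\frac2{pk}+r\exp(-d^{0.1}/8)+d^2q^{-k}\le\frac9{pd}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
There is an absolute constant $d_0$ such that, for all $d\ge d_0$ and all alphabets,
\[
\codim\mc F\le\codim\mc E\le 30N/d .
\]
Consequently, for fixed alphabets, both codimensions are of order $N/d$.
\end{theorem}
\begin{proof}
\emph{Construction.} The \emph{$X$-track} of a word is its sequence of $X$-components. Define three kinds of sets of states:
\begin{itemize}
\item $H$ contains the states whose $X$-track, read cyclically, contains $0^r$ or $1^r$.
\item $G$ contains the states without $r$ consecutive plain letters.
\item For $0\le j<r$, the set $R_j$ contains the states made of $r-j$ plain letters, then a word of $R$, then $j$ letters with $X$-component $0$.
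\end{itemize}
The density of $H$ is at most $2d\,2^{-r}\le2/d$. That of $G$ is at most $(1-p)^{\lfloor d/r\rfloor}\le1/d$ for large $d$. That of $R_j$ is at most
\[
(1-1/q)^{r-j}\,\frac9{pd}\,a^{-j}\le\frac9d\Big(\frac23\Big)^j .
\]
Call a state \emph{constrained} if it lies in one of these sets. The constrained states have density at most $30/d$. A \emph{release state} is one with $X$-track $0^i1^{d-i}$ for some $1\le i\le d$. Release states lie in $H$.

Give the unconstrained states arbitrary positive rows. At a constrained state, let $\beta_s$ and $\gamma_s$ be uniform, and let $\alpha_s$ be
\begin{itemize}
\item the point mass at $1$, if $s$ is a release state;
\item uniform, if the oldest letter of $s$ is $e$;
\item the point mass at $0$, in all other cases.
\end{itemize}
The first two cases are disjoint. This family has dimension at least $(1-30/d)N$.

\emph{Irreducibility and aperiodicity.} A state with oldest letter $e$ allows every next letter. So $e^d$ has a loop and reaches every state in $d$ steps.

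Conversely, a release state leads to the $X$-track $1^d$. Every other state allows the $X$-letter $0$, and the only release track ending in $0$ is $0^d$. So every state reaches the $X$-track $0^d$. From there we may append $e$ exactly $d$ times. The family thus lies in $\Theta$.

\emph{Conditional Markovicity.} We show that, for sufficiently large $l$, the matrix $M_P$ of every observed word of length $l$ has rank at most one. Then the conditional law of the current state, given any longer observed past, depends only on the last $l$ observed letters, and \eqref{eq:cm} follows.

We use the following observation. Fix the observed letters, and consider $d$ successive transitions from a hidden word $\eta$ to a hidden word $\eta'$, all made from constrained states. The probability of each transition depends only on the observed letters and on the oldest hidden letter, which belongs to $\eta$. So the product of these probabilities does not depend on $\eta'$.

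Membership in $H$ is determined by the observed word. If $d$ successive transitions are made from $H$, then $M_P$ has a factor of rank at most one. Assume from now on that this does not occur, and that $M_P\ne0$.

Call a word $\sigma\in\Sigma^l$ \emph{admissible} if it has the given observed letters and positive probability. Let $x_i$ be its $X$-letters. Its state at time $t$ is $\sigma_{t-d+1}^t$. Every admissible word has the following properties.
\begin{enumerate}
\item There is no release state at a time in $[2d,l-2d]$. Such a state would contain a constant $X$-run of length $2r$, and $d+1$ successive states would contain at least $r$ letters of this run.
\item No state at a time in $[2d,l-3d]$ has an $X$-track ending in $0^r$. Indeed, a state of $H$ that is not a release state appends the $X$-letter $0$ whenever it drops one. By 1), the cyclic run $0^r$ would persist for $d$ steps.
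\item No state at a time in $[2d,l-4d]$ lies in $R_0$. Otherwise the word would pass through $R_0,\dots,R_{r-1}$ and append $r$ zeros, contrary to 2).
\item All states at times in $[2d,l']$ lie in $G$, where $l'=l-5d-dq^d$. This follows from 3) and Lemma~\ref{lem:marker}.
\end{enumerate}

By 1) and 4), for $d<i\le l'-d$,
\begin{equation}\label{eq:mono}
x_{i+d}\ne0\ \Longrightarrow\ \sigma_i=e\ \Longrightarrow\ x_i\ne0 .
\end{equation}
In this range, each residue class modulo $d$ thus contains at most one $i$ with $x_i\ne0=x_{i+d}$. Choose $l$ so large that the range contains $d+1$ disjoint intervals of length $2d$. One of them, say $I$, contains no such $i$, and $I$ can be chosen from the observed word alone. By \eqref{eq:mono}, every admissible word satisfies
\begin{equation}\label{eq:pattern}
\sigma_i=e\iff x_i\ne0\qquad(i\in I).
\end{equation}

Let $\mc A$ and $\mc A'$ be the sets of hidden words on the first and second halves of $I$ that satisfy \eqref{eq:pattern}. Consider the factor of $M_P$ leading from the first half to the second. Setting its entries outside $\mc A\times\mc A'$ to zero does not change $M_P$.

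Membership in $G$ depends only on which letters are plain. So, by 4), all states inside $I$ lie in $G$ for \emph{every} pair $(\eta,\eta')\in\mc A\times\mc A'$. By the observation above, the modified factor has rank at most one, and hence so does $M_P$.

\emph{Failure of d-separation.} For $d>60$, more than half of the states are unconstrained, so two unconstrained states differ only in their newest hidden letter. On a dense open part of the family, both $\alpha$ and $\beta$ differ at these two states. By \eqref{eq:path}, this part lies in $\mc E$.
\end{proof}

This family uses zero transition probabilities, which irreducibility permits. We do not determine the order of $\codim\mc F^+$ as $d$ grows; our bounds place it between $(1-o(1))q^d/d$ and $N$.

\subsection{First-Order Processes with Large Alphabets}
For $d=1$, Theorem~\ref{thm:lower} gives a codimension of order at least $q$. We gain the missing factor $\min(a,b)$ by using many closed paths through each context.

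\begin{theorem}\label{thm:first}
Let $d=1$ and $\mu=\min(a,b)$. Let $\mc F'$ and $\mc E'$ be the parts of $\mc F$ and $\mc E$ on which every $\gamma_s(z)$ is positive, which is no restriction when $Z$ is absent. Then
\[
\frac{q\mu}{400}\le\codim\mc F'\le\codim\mc E'\le q(\mu+1).
\]
The same bounds hold if all entries of all rows are required to be positive.
\end{theorem}
\begin{proof}
Let $B_\omega$ be the stochastic matrix with rows $\beta_{(\omega,y)}$. For $\omega'=(x,z)$, let $\alpha_{\omega\omega'}$ be the vector $(\alpha_{(\omega,y)}(x))_y$. Then $M_{\omega\omega'}=D_{\omega\omega'}B_\omega$, where $D_{\omega\omega'}$ is diagonal with entries $\alpha_{\omega\omega'}(y)\gamma_{(\omega,y)}(z)$.

\emph{Lower bound.} Let $\theta\in\mc F'$. Any two contexts are adjacent, so \eqref{eq:pair} gives $\delta(\theta)\ge\lfloor m/2\rfloor(b-1)/2\ge q/12$. This suffices for $\mu<32$.

For $\mu\ge32$, put $r=\lfloor\mu/8\rfloor$, so that $r\ge4$ and $r\ge\mu/10$. Choose $c\lfloor a/(3r)\rfloor\ge m/(6r)$ disjoint groups of $3r$ contexts, each group having a common $Z$-letter. We show that the rows over each group have deficiency at least $r^2b/3$. This gives $\delta(\theta)\ge qr/18\ge q\mu/180$.

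Label the contexts of a group $\phi_i,\psi_i,\chi_i$ for $1\le i\le r$. Put
\[
T_{ij}=M_{\phi_i\psi_j}M_{\psi_j\phi_i},
\]
and let $e_{ij}$ be the number of distinct nonzero eigenvalues of $T_{ij}$. We condition on the $r$ vectors $\pi_{\chi_j}$, which costs at most $rb$ by \eqref{eq:cost}. We then apply \eqref{eq:chain}, taking first all the $\gamma$-coordinates and then four further sets of coordinates. At most $2r<a$ entries of any $\alpha_s$ occur below, so they may all be taken among its coordinates.

\emph{Step 1: the vectors $\alpha_{\phi_i\psi_j}$ and $\alpha_{\psi_j\phi_i}$.} Let $o_{ij}$ be the number of zero entries in these two vectors. The deficiency in this step is at least $\sum_{i,j}o_{ij}$.

\emph{Step 2: the matrices $B_{\phi_i}$ and $B_{\psi_j}$.} Condition on row $0$ of each matrix. Use as variables the entries with both indices nonzero, so that each remaining entry of column $0$ is one minus a sum of variables. For a large integer $\Omega$, assign the weights
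\begin{align*}
B_{\phi_i}(y,y')&:\quad\Omega-(y'-y-2i)^2,\\
B_{\psi_j}(y',y)&:\quad\Omega-(y'-y-2j)^2 .
\end{align*}
By the Cauchy--Binet formula, the $k$th elementary symmetric function of the eigenvalues of $T_{ij}$ is
\[
E_{ijk}=\sum_{|I|=|J|=k}\det M_{\phi_i\psi_j}[I,J]\,\det M_{\psi_j\phi_i}[J,I].
\]
Terms with $0\in I\cup J$ use a constant row, so they have weight at most $(2k-1)\Omega$. Every other term is indexed by two bijections from $I$ to $J$. Their displacements $v_1,\dots,v_k$ and $v'_1,\dots,v'_k$ have equal sums. The weight of the term is therefore
\[
2k\big(\Omega-(j-i)^2\big)-\sum_{t=1}^k\big[(v_t-i-j)^2+(v'_t-i-j)^2\big].
\]
This is largest when all displacements equal $i+j$.

For $1\le y\le b-1-i-j$, put
\[
\zeta_{ijy}=M_{\phi_i\psi_j}(y,y+i+j)\,M_{\psi_j\phi_i}(y+i+j,y).
\]
This is a constant times a product of two variables. Let $n_{ij}$ be the number of $y$ for which the constant is nonzero, so that
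\begin{equation}\label{eq:nij}
n_{ij}+o_{ij}\ge b-1-2r .
\end{equation}
For $1\le k\le n_{ij}$, the leading form of $E_{ijk}$ is the $k$th elementary symmetric function of these $n_{ij}$ monomials. These forms vanish together only when all the monomials vanish. Distinct triples $(i,j,y)$ use disjoint variables, so the common zero set over all $i,j$ has codimension $\sum n_{ij}$.

The true values of the $E_{ijk}$ lie in the field generated by the nonzero eigenvalues of the $T_{ij}$, of which there are at most $\sum e_{ij}$. Adjoin these eigenvalues, apply Lemma~\ref{lem:lead} to the $E_{ijk}$ minus their true values, and use \eqref{eq:cost}. The deficiency in this step is at least $\sum_{i,j}(n_{ij}-e_{ij})$.

\emph{Step 3: the matrices $B_{\chi_j}$.} Let $\rho_j$ be the corank of $B_{\chi_j}$. Subtract row $0$ from the other rows and delete row and column $0$. The result is a square matrix of corank $\rho_j$. Its entries, together with the coordinates of row $0$, are coordinates for $B_{\chi_j}$. Square matrices of corank at least $\rho$ have codimension $\rho^2$, so the deficiency is at least $\sum_j\rho_j^2$.

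\emph{Step 4: the vectors $\alpha_{\chi_j\phi_i}$ and $\alpha_{\phi_i\chi_j}$.} Let $K$ contain everything conditioned on so far, together with the eigenvalues of the $T_{ij}$, which are algebraic over it. Fix $i,j$. Apply \eqref{eq:cycle} at $\phi_i$ with $T=T_{ij}$, $u=\pi_{\chi_j}M_{\chi_j\phi_i}$ and $(x,z)=\chi_j$, and put $w=f-\kappa h$.

The projection $\Pi_\lambda$ onto the generalized eigenspace of a nonzero eigenvalue $\lambda$ is a polynomial in $T$ divisible by $T^l$. Hence $u\Pi_\lambda w=0$. In a basis adapted to the generalized eigenspaces, these are $e_{ij}$ nonzero bilinear equations in disjoint sets of variables. Thus $\tau(u,w\mid K)\le2b-e_{ij}$.

Since $\pi$ and $\gamma$ are positive, $u$ confines $\alpha_{\chi_j\phi_i}$ to an affine space of dimension $\rho_j$, and $(w,\kappa)$ determines $\alpha_{\phi_i\chi_j}$. The two vectors therefore have deficiency at least $e_{ij}-\rho_j-1$ given $K$. Different pairs $(i,j)$ use different coordinates.

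When the four steps are added, the numbers $e_{ij}$ cancel. By \eqref{eq:nij} and $\rho^2-r\rho\ge-r^2/4$, the group has deficiency at least
\begin{align*}
&r^2(b-1-2r)+\sum_j(\rho_j^2-r\rho_j)-r^2-rb\\
&\qquad\ge r^2\Big(b-2-\frac{9r}4-\frac br\Big)\ge\frac{13}{32}r^2b ,
\end{align*}
where we used $b\ge8r\ge32$. This proves the lower bound.

\emph{Upper bound.} Fix a context $\omega_0$. Both families below consist of positive parameters.

Suppose that $b\le a$, and let $\nu$ be the uniform row vector on $\mc Y$. Require all rows of $B_\omega$ to equal $\nu$ for $\omega\ne\omega_0$. Require also that $\nu M_{\omega_0\omega_0}$ be proportional to $\nu$, a condition of the type used in \cite{rp}. For any positive $\alpha$ and $\gamma$, these are at most $qb$ linear conditions on $\beta$. They leave $B_{\omega_0}$ a family of dimension $(b-1)^2$, in which only one matrix has all rows equal.

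The law of $Y_i$ given $W^i$ is $\nu$ whenever $W_{i-1}\ne\omega_0$. By induction along a run of $\omega_0$, it is also $\nu$ whenever $W_i=\omega_0$. In the remaining case it is proportional to $\nu M_{\omega_0W_i}$. So \eqref{eq:cm} holds with $l=2$.

Suppose instead that $a<b$, so that $b\ge3$. Require $\beta_s(0)=1/b$ for all $s$. For $\omega\ne\omega_0$, require that $\alpha_{(\omega,y)}$ not depend on $y$. At $\omega_0$, require that $\alpha$ and $\gamma$ depend on $y$ only through whether $y=0$. These are at most $q+q(a-1)+cb\le q(a+1)$ linear conditions. The probability of $Y_i=0$ given $W^i$ is always $1/b$, so \eqref{eq:cm} holds with $l=1$.

On a dense open part of either family, both $\alpha$ and $\beta$ depend on the hidden letter. By \eqref{eq:path}, that part lies in $\mc E'$.
\end{proof}

For a pair of processes with alphabets of comparable size, the codimension is thus a constant fraction of $N$.

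The hypothesis on $\gamma$ cannot be dropped when $c$ is large. Let $Z$ move cyclically through its alphabet, with an optional pause at $0$. Let $\alpha$ and $\beta$ be positive, with $\beta$ independent of the hidden letter when $z=0$. Every long observed word then has a block of rank at most one, so \eqref{eq:cm} holds at a cost of at most $qc+ab^2$ equations. For $a=b=c^2$ this is $2c^6$, whereas $q\mu=c^7$.

\section{Consequences for Estimation Bias}
Let $\bar I$ be the causally conditional DI rate from $Y$ to $X$ given $Z$. For $k\ge d$, the truncated rate of \cite{sc} is
\[
\bar I_T^{(k)}=I(X_0;Y_{-k}^0\mid W_{-k}^{-1},Z_0).
\]
It is the limit of the plug-in estimator with memory $k$. Write each rate as a difference of two conditional entropies. The entropies that condition on $Y$ agree by joint Markovicity, so
\[
\bar I_T^{(k)}-\bar I=I(X_0;W^{-k-1}\mid W_{-k}^{-1},Z_0).
\]
With $V_i=Z_i$, the set $\mc F$ therefore consists exactly of the processes for which some truncation has no asymptotic bias. A measure-zero statement concerns one randomly chosen process. The codimension bounds cover every member of a large model at once.

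\begin{corollary}
Let $\Psi$ be a $C^1$ map from an open subset of $\R^j$ to $\R^N$, where $j<\Delta_d$. For almost every $\theta_0\in\R^N$, every positive parameter of the form $\theta_0+\Psi(t)$ satisfies $\bar I_T^{(k)}>\bar I$ for all $k\ge d$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:lower}, $\mc F^+$ is a countable union of smooth manifolds of dimension at most $N-\Delta_d$. The conclusion can fail only when $\theta_0=\theta-\Psi(t)$ for some $\theta\in\mc F^+$ and some $t$. These points lie in countably many $C^1$ images of manifolds of dimension less than $N$, so they form a null set.
\end{proof}

For example, the second-order ternary model (S4) simulated in \cite{sc} has $N=324$ and $\Delta_2=28$. From almost any starting process in that model, no adjustment along $27$ directions fixed in advance, with the probabilities kept positive, removes the bias at any truncation length $k\ge2$.

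\end{document}
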